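\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Reservoir systems without controllability]{Optimal management of linear reservoir systems with non-oscillating inflows: state constraints without controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the management of any number of connected reservoirs under diffusive prices. The water balance is linear, levels and flows are confined to polytopes, inflows are deterministic and the payoff is linear in the flows. No controllability or inward pointing condition is imposed. We show that if the inflow is non-oscillating, for instance piecewise analytic, then any schedule starting from a feasible state can be made admissible without anticipation. The change in the cumulative flows is at most proportional to the constraint violation, plus an arbitrarily small term. Non-oscillation is also necessary for this estimate to hold for all such systems. It follows that the value function is Lipschitz in the levels up to the boundary of its time-dependent domain, and that time discretization converges at first order. If the inflow is also piecewise continuous, the value function is the unique continuous viscosity solution with linear growth of an HJB equation on that domain, in the original variables. For constant efficiencies, water values exist and characterize the optimal strategies.
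\end{abstract}

\maketitle

\section{Introduction}

Hydroelectric reservoirs, in particular those equipped with pumps, allow a power system to move energy from cheap hours to expensive ones. Their operator must keep every basin between prescribed levels, and this is not always possible. A flood may exceed the capacity of the turbines, a minimal release may exceed the inflow, or a given volume may be due at the end of the season. The states from which the constraints can be met then form a region that changes with time. On part of its boundary no control leads back to the interior.

Such plants are usually modeled either by linear programs in discrete time \cite{LWM} or by stochastic control in continuous time \cite{TDR}. Picarelli and Vargiolu \cite{PV} consider a two-dam model of the second kind and show that the classical controllability assumption fails in natural situations. They name three difficulties that result: the regularity of the value function on its domain, its characterization by a Hamilton-Jacobi-Bellman (HJB) equation, and its approximation. They bypass all three by the level-set method of \cite{ABZ,BPZ}, which solves an auxiliary problem with one more state variable and an unbounded control.

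The direct theory of state constraints rests on inward pointing conditions, see \cite{Soner,IK} for deterministic problems and \cite{Kats,IL,BN,HJV} for stochastic ones. A basic use of these conditions is to show that a trajectory which slightly violates the constraints is close to one which satisfies them. Linear estimates of this kind are proved in \cite{FR,BFV}, and nonanticipative ones in \cite{BCQ,BQV}. A higher order inward condition is used in \cite{CKR}. At corners the linear estimate can fail in $W^{1,1}$ even under inward pointing \cite{BBV}, so the uniform norm is the natural one. Without a constraint qualification, the closest results we know are deterministic. Hermosilla, Vinter and Zidani \cite{HVZ} give an HJB characterization for a class of convex problems. Pullan \cite{Pullan} proves strong duality for separated continuous linear programs with piecewise analytic data, and shows that it can fail without analyticity.

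In this paper we prove a linear and nonanticipative estimate with no controllability at all. We consider dynamics $\dot Y=\beta(t)+Bu$, where $B$ is an arbitrary matrix and $u$, $Y$ and $Y_T$ are confined to polytopes, possibly with empty interior. The deterministic inflow $\beta$ is assumed to be \textit{non-oscillating}: it passes from one side of any hyperplane to the other only finitely many times. Theorem \ref{teo:main} states that, from any feasible initial state, a schedule violating the constraints by $\Delta$ can be turned into an admissible one without looking at its future. The cumulative flows change by at most $C(\Delta+h)$, where $h$ is an arbitrarily small time step. By Proposition \ref{prop:sharp}, every oscillating inflow admits a system for which the estimate fails, even if anticipation is allowed.

For non-oscillating inflows, diffusive prices and payoffs linear in $u$, this settles the three questions above for any number of reservoirs.
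\begin{itemize}
\item[a)] The value function is Lipschitz in the levels on the whole controllable region (Theorem \ref{teo:reg}). For constant efficiencies, square integrable water values exist and characterize the optimal controls (Theorem \ref{teo:water}).
\item[b)] If $\beta$ is also piecewise continuous, the value function is the unique continuous viscosity solution with linear growth of an HJB equation on that region (Theorem \ref{teo:HJB}).
\item[c)] Dynamic programming with time step $h$ has error $O(h)$. It yields an $O(h)$-optimal feedback that satisfies the constraints at all times (Theorem \ref{teo:num}).
\end{itemize}
The setting includes the two-dam model of \cite{PV} with its pumping losses, and the flood scenario studied there.

The classical construction inserts a short arc of inward velocity and then follows the given schedule with a delay. Here there is no such velocity. Instead, we write the inflow as a mixture of constant inflows, give each of them its own clock, and treat the clocks as controls. It is then easy to follow the schedule admissibly with clocks that run slightly late. The main step, Lemma \ref{lem:ahead}, makes them run slightly early without using the future, and a plan that is early can be executed in real time. We use several classical tools: Hoffman's bound \cite{Hoffman}, the piecewise linear dependence of the fibers of a polytope on the base point \cite{WW,BS}, Shephard's criterion for Minkowski summands \cite{Shephard} and R{\aa}dstr\"om's cancellation law \cite{Rad}. The invariant in Lemma \ref{lem:ahead} is in the spirit of Blackwell's approachability \cite{Blackwell} and of Pontryagin's use of Minkowski differences in pursuit games \cite{Pont}. We do not treat random inflows, and our constants may grow quickly with the number of reservoirs and with the number of oscillations of $\beta$.

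Section \ref{sec:problem} sets up the model and Section \ref{sec:region} describes the controllable region. The main theorem and its converse are proved in Section \ref{sec:main}. Sections \ref{sec:reg}, \ref{sec:HJB} and \ref{sec:num} are devoted to a), b) and c), respectively.

\section{Formulation of the problem and main assumptions}\label{sec:problem}

There are $n$ reservoirs and $m$ controlled flows. A \textit{schedule} on $[t,T]$ is a measurable function $u:[t,T]\to U\subset\R^m$. The cumulative flows and the levels are
$$
S^u_s:=\int_t^s u_r\dd r,\qquad Y^{t,y,u}_s:=y+\int_t^s\beta(r)\dd r+BS^u_s,\qquad s\in[t,T].
$$
The levels must stay in a set $K$ and end in a set $K_T$. We assume:
\begin{itemize}
\item[\bf(H1)] $U\subset\R^m$ and $K_T\subset K\subset\R^n$ are nonempty compact convex polytopes, $B$ is an $n\times m$ matrix, and $\beta:[0,T]\to\R^n$ is bounded and measurable.
\item[\bf(NO)] For every affine $\ell:\R^n\to\R$, the interval $[0,T]$ splits into finitely many intervals on each of which $s\mapsto\int_0^s\ell(\beta(r))\dd r$ is monotone, not necessarily strictly.
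\end{itemize}
The non-oscillation condition (NO) holds if $\beta$ is piecewise analytic, each piece being analytic up to and including its endpoints. It involves no comparison between inflows and capacities.

We write $|\cdot|$ for the maximum norm, $d_A$ for the distance to a set $A$ and $\|\cdot\|$ for the uniform norm in time. The \textit{violation} of a schedule is
$$
\Delta(t,y,u):=\max\Big\{\max_{s\in[t,T]}d_K(Y^{t,y,u}_s),\ d_{K_T}(Y^{t,y,u}_T)\Big\},
$$
and $u$ is \textit{admissible} if $\Delta(t,y,u)=0$. The \textit{controllable region} $D_t$ is the set of $y$ for which an admissible schedule exists. In particular $D_T=K_T$, and $Y_s\in D_s$ along every admissible trajectory.

Let $W$ be a Brownian motion on its canonical space, with augmented filtration $(\mathcal F_s)$. The vector of prices $X=X^{t,x}\in\R^{n_0}$ solves
$$
\mathrm dX_s=b(s,X_s)\dd s+\sigma(s,X_s)\dd W_s,\qquad X_t=x.
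$$
The revenue per unit of time is $L(x,y,u):=x\cdot\eta(y)u$, where the $n_0\times m$ matrix of efficiencies $\eta$ may depend on the levels. We assume:
\begin{itemize}
\item[\bf(H2)] $b$ and $\sigma$ are continuous, and Lipschitz in $x$ uniformly in time; $\eta$ is bounded and Lipschitz on $\R^n$.
\end{itemize}
A \textit{control} is a progressively measurable $U$-valued process. It is admissible if almost all its paths are. We set
$$
J(t,x,y,u):=\E\int_t^TL(X^{t,x}_s,Y^{t,y,u}_s,u_s)\dd s,\qquad
V(t,x,y):=\sup_{u\text{ admissible}}J(t,x,y,u).
$$
Then $|V|\le C(1+|x|)$ on $\cD:=\{(t,x,y):y\in D_t\}$, and $V=-\infty$ elsewhere. Here and below, $C$ denotes constants that depend only on the data of the model.

\begin{rem}\label{rem:PV}
To recover the model of \cite{PV}, separate the turbined flow $u_1^+$ from the pumped flow $u_1^-$. Take $u=(u_1^+,u_1^-,u_2)\in[0,\bar u_1]\times[0,\underline u_1]\times[0,\bar u_2]$ and
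$$
B=\begin{pmatrix}-1&1&0\\1&-1&-1\end{pmatrix},\qquad\eta=(1,-\gamma,1),\qquad K=K_T=[0,\bar y_1]\times[0,\bar y_2].
$$
With $\gamma>1$ and nonnegative prices, nothing is gained by pumping and turbining at once, so the value function is the same. Concave piecewise linear production curves are handled likewise.
\end{rem}

We will often use Hoffman's bound \cite{Hoffman}: for every matrix $A$ there is a constant $\kappa_A$ such that
$$
d_{\{z':Az'\le c\}}(z)\le\kappa_A\,|(Az-c)^+|
$$
for all $z$ and all $c$ for which the system is solvable. A family of polyhedra has \textit{fixed normals} if all its members can be written as $\{Az\le c\}$ with the same $A$.

\section{The controllable region}\label{sec:region}

We first split the horizon into periods within which the order of arrival of the inflows does not matter. For $a=(a_0,\dots,a_n)$ we write $\Sigma a:=\sum_la_l$.

\begin{lem}\label{lem:split}
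Assume (H1) and (NO). There are times $0=T_0<\dots<T_I=T$ and, for each period $[T_{i-1},T_i]$, affinely independent points $\beta^0,\dots,\beta^n\in\R^n$ with the following properties.
\begin{itemize}
\item[(i)] For a.e.\ $s$ in the period, the barycentric coordinates $\theta_l(s)$ of $\beta(s)$ satisfy $\theta_0(s)\ge\dots\ge\theta_n(s)\ge0$.
\item[(ii)] Let $a\in\R^{n+1}_+$ and $S\in(\Sigma a)U$. If $y$ and $y':=y+\sum_la_l\beta^l+BS$ belong to $K$, there are $u^0,\dots,u^n\in U$ such that $S=\sum_la_lu^l$ and
$$
y+\sum_la'_l(\beta^l+Bu^l)\in K\qquad\text{whenever }0\le a'\le a.
$$
\end{itemize}
\end{lem}

\begin{proof}
Write $K=\{y:H_j\cdot y\le c_j\ \forall j\}$ and let $R$ be a cube containing the range of $\beta$. For each vector of signs $\varsigma$ consider the polytope
$$
\Pi_\varsigma:=\{(\beta',u)\in R\times U:\ \varsigma_jH_j\cdot(\beta'+Bu)\ge0\ \forall j\}.
$$
The projection on $R$ of each face of each $\Pi_\varsigma$ is described by finitely many affine inequalities $\ell\ge0$. Cover $R$ by finitely many $n$-simplices contained in $R$, on each of which every one of these functions $\ell$ has a constant weak sign.

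Consider the barycentric coordinates of all these simplices, together with their pairwise differences. By (NO) we can choose the $T_i$ so that each of these affine functions, evaluated at $\beta(s)$, has a.e.\ a constant weak sign on each period. Given a period, take a simplex containing the mean of $\beta$ over it. Number its vertices so that the barycentric coordinates of the mean are nonincreasing. A function with constant weak sign and nonnegative mean is a.e.\ nonnegative, so (i) holds.

For (ii) we may assume $a\ne0$, and the $u^l$ with $a_l=0$ are arbitrary. Choose $\varsigma$ with $\varsigma_jH_j\cdot(y'-y)\ge0$ for all $j$. Then $S/\Sigma a$ lies in the fiber of $\Pi_\varsigma$ over $\bar\beta:=\sum_la_l\beta^l/\Sigma a$.

Let $v$ be a vertex of this fiber, and let $F$ be the face of $\Pi_\varsigma$ containing $(\bar\beta,v)$ in its relative interior. The projection is injective on $F$, since otherwise $v$ would be interior to a segment of the fiber. Each function $\ell$ describing the projection of $F$ is nonnegative at $\bar\beta$ and has a constant weak sign on the simplex. It is therefore nonnegative at every $\beta^l$ with $a_l>0$. For these $l$ there are thus points $(\beta^l,v^l)\in F$, and injectivity gives $v=\sum_la_lv^l/\Sigma a$.

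Taking convex combinations over the vertices $v$, we get $S=\sum_la_lu^l$ with $(\beta^l,u^l)\in\Pi_\varsigma$ whenever $a_l>0$. For fixed $j$, the numbers $a_lH_j\cdot(\beta^l+Bu^l)$ all have the same weak sign. Hence the value of $H_j$ at the point in (ii) lies between $H_j\cdot y$ and $H_j\cdot y'$.
\end{proof}

We change $\beta$ on a null set so that (i) holds everywhere on $[T_{i-1},T_i)$. On an interval contained in a period, we call a schedule \textit{elementary} if $u_s=\sum_l\theta_l(s)u^l$ with constant coefficients $u^l\in U$. The next result extends the description of $D_t$ given in \cite{PV} for one reservoir.

\begin{prop}\label{prop:region}
Assume (H1) and (NO).
\begin{itemize}
\item[(i)] Let $t<t'$ lie in the same period, $y\in K$ and $v\in U$. If $y+\int_t^{t'}\beta+(t'-t)Bv\in K$, there is an elementary schedule on $[t,t']$ with mean $v$ whose trajectory from $y$ stays in $K$. Consequently
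\begin{equation}\label{eq:region}
D_t=K\cap\Big(D_{t'}-\int_t^{t'}\beta(r)\dd r-(t'-t)BU\Big).
\end{equation}
\item[(ii)] On each period, $D_s=\{y:p_j\cdot y\le f_j(s)\ \forall j\}$ for finitely many vectors $p_j$, where each $f_j$ is a primitive of an affine function of $\beta(s)$. In particular $\cD$ is closed.
\item[(iii)] If $y\in D_t$ and $T_i\ge t$, every schedule satisfies $d_{D_{T_i}}(Y^{t,y,u}_{T_i})\le C\Delta(t,y,u)$.
\end{itemize}
\end{prop}

\begin{proof}
For (i), use Lemma \ref{lem:split}(ii) with $a=\int_t^{t'}\theta$, $S=(t'-t)v$ and $a'=\int_t^s\theta$. This gives the inclusion $\supset$ in \eqref{eq:region}. The other inclusion follows from the convexity of $U$.

For (ii) we argue backwards from $D_T=K_T$. If $D_{T_i}$ is a polytope, then $\{(y',\tau):\tau\ge0,\ y'\in D_{T_i}-\tau BU\}$ is a polyhedron. It remains to substitute $y'=y+\int_s^{T_i}\beta$ and $\tau=T_i-s$, and to intersect with $K$.

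Statement (iii) is clear for $i=I$. If $T_{i-1}\ge t$, the system
$$
y'\in K,\qquad S\in(T_i-T_{i-1})U,\qquad y'+\int_{T_{i-1}}^{T_i}\beta+BS\in D_{T_i}
$$
is solvable because $y\in D_t$. If (iii) holds for $i$, the pair $(Y^{t,y,u}_{T_{i-1}},S^u_{T_i}-S^u_{T_{i-1}})$ violates this system by at most $C\Delta(t,y,u)$. Hoffman's bound and \eqref{eq:region} give (iii) for $i-1$.
\end{proof}

\section{Restoring the state constraints without controllability assumptions}\label{sec:main}

A \textit{grid} is a subdivision $t=t_0<\dots<t_N=T$ containing all the $T_i>t$. Its mesh is $h:=\max_k(t_{k+1}-t_k)$. The following is our main result.

\begin{theo}\label{teo:main}
Assume (H1) and (NO). There is a constant $C$ such that, for every $t<T$, every $y\in D_t$ and every grid, there is a map $u\mapsto\hat u$ on schedules with the following properties.
\begin{itemize}
\item[(i)] $\hat u$ is admissible from $(t,y)$.
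\item[(ii)] On each $[t_k,t_{k+1})$ the schedule $\hat u$ is elementary, and its coefficients are Borel functions of finitely many values $S^u_s$ with $s\le t_k$.
\item[(iii)] $\|S^{\hat u}-S^u\|\le C\big(\Delta(t,y,u)+h\big)$.
\end{itemize}
\end{theo}

The point is that $C$ does not depend on the grid. We need three lemmas on polyhedra. In them, $\cC$ is a fixed polyhedral cone in a finite-dimensional space, $z\preceq z'$ means $z'-z\in\cC$, and $Q$ ranges over a family of polyhedra with fixed normals. Their constants depend only on $\cC$ and on these normals.

\begin{lem}\label{lem:between}
There is a constant $\kappa\ge1$ with the following property. If $q\in Q$ and $q\preceq z$, there is $q'\in Q$ with $q\preceq q'\preceq z$ and $|q'-z|\le\kappa d_Q(z)$. The same holds with $\preceq$ reversed.
\end{lem}

\begin{proof}
The system $q'\in Q$, $q\preceq q'\preceq z$ has a fixed matrix and is solved by $q$. The point $z$ can violate only the inequalities defining $Q$, and by at most $Cd_Q(z)$. Apply Hoffman's bound.
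\end{proof}

The second lemma is a case of Shephard's criterion \cite{Shephard}.

\begin{lem}\label{lem:summand}
Given a uniformly bounded family of nonempty polytopes with fixed normals, there is a polytope $\cZ\ni0$ such that every member $P$ satisfies $P+\Gamma=\cZ$ for some compact convex set $\Gamma$.
\end{lem}

\begin{proof}
There is a finite set $\mathcal E$ of pairwise nonparallel vectors such that every edge of every $P$ is a translate of a subsegment of some $[-e,e]$, $e\in\mathcal E$. Let $\cZ:=\sum_{e\in\mathcal E}[-e,e]$, and denote support functions by $\psi$.

Consider a line $r\mapsto p+rp'$ that crosses the hyperplanes $e^\perp$ transversally and at distinct points. The faces of $P$ exposed along this line are vertices or edges. Hence the slope of $\psi_P$ changes only at a crossing of some $e^\perp$, and there by at most $2|p'\cdot e|$. The slope of $\psi_\cZ$ increases there by exactly this amount. So $\psi_\cZ-\psi_P$ is convex along such lines, and by continuity along all lines. Being positively homogeneous, it is the support function of a compact convex set $\Gamma$.
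\end{proof}

We also recall the cancellation law \cite{Rad}. If $M$ is closed and convex, $P$ is nonempty and compact, and $z+P\subset M+P$, then $z\in M$.

The third lemma moves an increasing sequence a prescribed fraction of the way towards $Q$, while keeping it increasing.

\begin{lem}\label{lem:ahead}
Let $z_0\preceq z_1\preceq\cdots$ be such that $Q\cap(z_k+\cC)\ne\emptyset$ for all $k$. Let $\eps_k\in(0,1]$ and $\delta_k>0$ be nondecreasing sequences with $\eps_kd_Q(z_k)\le\delta_k$. Then one can choose $q_k\in Q$, using only the data of index at most $k$, so that the points $z'_k:=(1-\eps_k)z_k+\eps_kq_k$ satisfy
$$
z_0\preceq z'_0\preceq z'_1\preceq\cdots\qquad\text{and}\qquad|z'_k-z_k|\le C\delta_k.
$$
\end{lem}

\begin{proof}
Define
$$
P_k:=\{w\in\cC:\ z_k+w\in Q,\ |w|\le\kappa d_Q(z_k)\}.
$$
By Lemma \ref{lem:between}, $Q\cap(z_k+\cC)\subset z_k+P_k+\cC$. In particular $P_k\ne\emptyset$. Since $z_k+P_k\subset Q\cap(z_{k-1}+\cC)$, we also have
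\begin{equation}\label{eq:nested}
z_k-z_{k-1}+P_k\subset P_{k-1}+\cC.
\end{equation}
The polytopes $\eps_kP_k/\delta_k$ have fixed normals and lie in the ball of radius $\kappa$. Lemma \ref{lem:summand} gives a polytope $\cZ\ni0$, independent of the sequences, and compact convex sets $\Gamma_k$ with
\begin{equation}\label{eq:complement}
\delta_k\cZ=\eps_kP_k+\Gamma_k.
\end{equation}
Every $g\in\Gamma_k$ satisfies $|g|\le C\delta_k$.

Set $r_k:=z_k-z'_k=\eps_k(z_k-q_k)$. We construct the $q_k$ so as to maintain the invariant
\begin{equation}\label{eq:inv}
r_k+\eps_kP_k\subset\delta_k\cZ+\cC.
\end{equation}
To start, put $z_{-1}=z'_{-1}=z_0$, $P_{-1}=P_0$ and $\eps_{-1}=\delta_{-1}=0$, and take any $q_{-1}\in Q$. Then \eqref{eq:inv} holds for $k=-1$.

Assume \eqref{eq:inv} for $k-1$, and let $v:=z_k-z_{k-1}$ and $\alpha:=\eps_k-\eps_{k-1}$. By \eqref{eq:nested}, \eqref{eq:inv} and \eqref{eq:complement},
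\begin{align*}
r_{k-1}+\eps_{k-1}v+\eps_{k-1}P_k&\subset r_{k-1}+\eps_{k-1}P_{k-1}+\cC\\
&\subset\delta_k\cZ+\cC=(\Gamma_k+\alpha P_k+\cC)+\eps_{k-1}P_k.
\end{align*}
Cancelling $\eps_{k-1}P_k$, we find $g\in\Gamma_k$, $w\in P_k$ and $c\in\cC$ such that
$$
r_{k-1}+\eps_{k-1}v=g+\alpha w+c.
$$
The point $\tilde q:=\big(\eps_{k-1}q_{k-1}+\alpha(z_k+w)\big)/\eps_k$ belongs to $Q$ by convexity, and
$$
\eps_k(z_k-\tilde q)=r_{k-1}+\eps_{k-1}v-\alpha w=g+c.
$$
Thus $\tilde q\preceq z_k-g/\eps_k$. Lemma \ref{lem:between} gives $q_k\in Q$ with $\tilde q\preceq q_k\preceq z_k-g/\eps_k$ and
$$
|r_k-g|=\eps_k|z_k-g/\eps_k-q_k|\le\kappa\eps_kd_Q(z_k-g/\eps_k)\le\kappa(\delta_k+|g|).
$$
Hence $|r_k|\le C\delta_k$, with a constant that does not depend on the previous steps. Moreover $r_k\in g+\cC$, so \eqref{eq:complement} yields \eqref{eq:inv} for $k$. Finally,
$$
z'_k-z'_{k-1}=(1-\eps_{k-1})v+\alpha w+\eps_k(q_k-\tilde q)\in\cC,
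$$
which is the required monotonicity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:main}]
In Steps 1 to 4 we work on $[t,T']$, where $T'=t_{N'}$ is the first of the $T_i$ after $t$. We also allow $\hat u$ on $[t_k,t_{k+1})$ to depend on $S^u_{t_0},\dots,S^u_{t_{k+1}}$. Step 5 removes both restrictions. Put
$$
\Delta':=\max\Big\{\max_{s\in[t,T']}d_K(Y^{t,y,u}_s),\ d_{D_{T'}}(Y^{t,y,u}_{T'})\Big\}.
$$

\textit{Step 1: plans.} A \textit{plan} is a pair $\xi=(S,a)\in\R^m\times\R^{n+1}$. We regard $a_l$ as a clock measuring for how long the constant inflow $\beta^l$ has acted. The real clocks are $a(s):=\int_t^s\theta$, and we set $\bar a:=a(T')$. Define
$$
\mathsf Y(\xi):=y+\sum_la_l\beta^l+BS,\qquad\tau_l(\xi):=\bar a_l-a_l,
$$
and order plans by the polyhedral cone $\cC:=\{(S,a):a\ge0,\ S\in(\Sigma a)U\}$. Since $U$ is bounded,
\begin{equation}\label{eq:cone}
|(S,a)|\le C|a|\qquad\text{for }(S,a)\in\cC.
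\end{equation}
Call $\xi^*$ \textit{final} if $\tau(\xi^*)=0$ and $\mathsf Y(\xi^*)\in D_{T'}$. For $0\le j\le n$ let
\begin{align*}
Q&:=\{\xi:\ \mathsf Y(\xi)\in K\text{ and }\xi\preceq\xi^*\text{ for some final }\xi^*\},\\
Q_j&:=\{\xi\in Q:\ \tau_l(\xi)=0\text{ for all }l\ge j\}.
\end{align*}
These sets are slices of fixed polyhedra in the variables $(\xi,y,\bar a)$. They therefore have fixed normals as $(t,y)$ varies. Final plans belong to $Q$, we have $\tau\ge0$ on $Q$, and $0\in Q$ because $y\in D_t$.

With $e_0,\dots,e_n$ the canonical basis of $\R^{n+1}$, Lemma \ref{lem:split}(ii) gives the following property.
\begin{itemize}
\item[(S)] Let $\xi\preceq\xi'$ belong to $Q$ and $\xi'-\xi=(S,a)$. There are $u^l\in U$ such that, for all $0\le a'\le a$, the plan $\xi'':=\xi+\sum_la'_l(u^l,e_l)$ belongs to $Q$ and $\xi\preceq\xi''\preceq\xi'$.
\end{itemize}
Take $\xi'$ final, $a'_l=a_l$ for $l\ge j$ and $a'_l=0$ otherwise. We obtain
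\begin{equation}\label{eq:reach}
Q_j\cap(\xi+\cC)\ne\emptyset\quad\text{and}\quad d_{Q_j}(\xi)\le C\max_{l\ge j}\tau_l(\xi)\qquad\text{for }\xi\in Q.
\end{equation}

The schedule $u$ defines plans $\xi_k:=(S^u_{t_k},a(t_k))$, with $0=\xi_0\preceq\xi_1\preceq\dots\preceq\xi_{N'}$. By Lemma \ref{lem:split}(i),
\begin{equation}\label{eq:order}
\tau_0(\xi_k)\ge\dots\ge\tau_n(\xi_k)\ge0.
\end{equation}
The pair $(\xi_k,\xi_{N'})$ violates the solvable system in $(\xi,\xi^*)$ that defines $Q$ by at most $C\Delta'$. By Hoffman's bound,
\begin{equation}\label{eq:delta}
\delta_k:=h+\max_{i\le k}d_Q(\xi_i)\le h+C\Delta'.
\end{equation}

For $j=n+1,n,\dots,0$ we now construct plans $\xi^j_k\in Q$, depending on $u$ only through $\xi_0,\dots,\xi_k$, and constants $C_j\ge1$ such that
\begin{equation}\label{eq:Pj}
0\preceq\xi^j_0\preceq\xi^j_1\preceq\cdots,\qquad|\xi^j_k-\xi_k|\le C_j\delta_k,\qquad\tau_l(\xi^j_k)\le\tau_l(\xi_k)\ \text{ for }l\ge j.
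\end{equation}
The last condition says that the clocks of index at least $j$ are not late.

\textit{Step 2: following with late clocks.} Let $\xi^{n+1}_0:=0$. Given $\xi^{n+1}_{k-1}\in Q$ with $\xi^{n+1}_{k-1}\preceq\xi_{k-1}$, Lemma \ref{lem:between} gives $\xi^{n+1}_k\in Q$ with
$$
\xi^{n+1}_{k-1}\preceq\xi^{n+1}_k\preceq\xi_k,\qquad|\xi^{n+1}_k-\xi_k|\le\kappa\delta_k.
$$
This is \eqref{eq:Pj} for $j=n+1$.

\textit{Step 3: advancing the clocks one at a time.} Assume \eqref{eq:Pj} for $j+1$ and set
$$
z_k:=\xi^{j+1}_k,\qquad\eps_k:=\frac{C_{j+1}\delta_k}{\tau_j(\xi_k)+C_{j+1}\delta_k}\in(0,1].
$$
The sequence $\eps_k$ is nondecreasing. By \eqref{eq:order},
\begin{equation}\label{eq:late}
\tau_l(z_k)\le\tau_j(\xi_k)+C_{j+1}\delta_k\qquad\text{for }l\ge j.
\end{equation}
So \eqref{eq:reach} gives $\eps_kd_{Q_j}(z_k)\le C\delta_k$. Apply Lemma \ref{lem:ahead} to the polyhedron $Q_j$, with $C\delta_k$ in place of $\delta_k$, and let $\xi^j_k:=z'_k$.

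These plans belong to $Q$ by convexity and satisfy the first two conditions in \eqref{eq:Pj}. For $l\ge j$ we have $\tau_l(\xi^j_k)=(1-\eps_k)\tau_l(z_k)$. If $l>j$, this is at most $\tau_l(z_k)\le\tau_l(\xi_k)$. If $l=j$, it is at most $\tau_j(\xi_k)$ by \eqref{eq:late} and the choice of $\eps_k$. This proves \eqref{eq:Pj} for $j$.

\textit{Step 4: execution in real time.} We define $\hat u$ so that $\zeta(s):=(S^{\hat u}_s,a(s))$ stays in $Q$ and $\zeta(t_k)\preceq\xi^0_k$. This holds at $t_0$, where $\zeta=0$. If it holds at $t_k$, apply (S) to $\zeta(t_k)\preceq\xi^0_{k+1}$ and put
$$
\hat u_s:=\sum_l\theta_l(s)u^l,\qquad s\in[t_k,t_{k+1}).
$$
Then $\zeta(s)=\zeta(t_k)+\sum_l(a_l(s)-a_l(t_k))(u^l,e_l)$. By \eqref{eq:Pj} for $j=0$, the clocks of $\xi^0_{k+1}$ are at least $a(t_{k+1})$. Hence (S) shows that $\zeta(s)\in Q$ and $\zeta(s)\preceq\xi^0_{k+1}$ for $s\in[t_k,t_{k+1}]$.

In particular $Y^{t,y,\hat u}_s=\mathsf Y(\zeta(s))\in K$. The plan $\zeta(T')\in Q$ has $\tau=0$, so it is final by \eqref{eq:cone}, and $Y^{t,y,\hat u}_{T'}\in D_{T'}$. The plans $\zeta(t_k)$ and $\xi_k$ have the same clocks, so \eqref{eq:cone} and \eqref{eq:Pj} give $|\xi^0_k-\zeta(t_k)|\le C\delta_k$. Together with \eqref{eq:delta}, this yields
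$$
\max_{s\in[t,T']}|S^{\hat u}_s-S^u_s|\le C(\Delta'+h).
$$

\textit{Step 5: conclusion.} We repeat the construction on each later period $[T_{i-1},T_i]$, with the same $u$ and the initial level $Y^{t,y,\hat u}_{T_{i-1}}\in D_{T_{i-1}}$. By Proposition \ref{prop:region}(iii), $\Delta'\le C\Delta(t,y,u)$ on the first period, and
$$
\Delta'\le C\Delta(t,y,u)+C|S^{\hat u}_{T_{i-1}}-S^u_{T_{i-1}}|
$$
on the later ones. There are at most $I$ periods, so (i) and (iii) follow.

To remove the dependence on $S^u_{t_{k+1}}$, apply the whole construction to the delayed schedule $\tilde u$, equal to a fixed point of $U$ on $[t,t+h)$ and to $u_{s-h}$ afterwards. We have $\|S^{\tilde u}-S^u\|\le Ch$, so (iii) is preserved. Moreover $S^{\tilde u}_{t_{k+1}}$ is determined by the value of $S^u$ at the time $\max(t,t_{k+1}-h)\le t_k$.

It remains to check measurability. By cancellation, $\Gamma_k=\{g:g+\eps_kP_k\subset\delta_k\cZ\}$ in Lemma \ref{lem:ahead}. Thus, for a fixed grid, each of our finitely many choices picks a point in a nonempty set that depends semialgebraically on finitely many known quantities. Such choices can be made semialgebraic \cite[Chapter 6]{vdD}, hence Borel. This proves (ii).
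\end{proof}

Condition (NO) is exactly what is needed for the estimate to hold for all systems.

\begin{prop}\label{prop:sharp}
Let $\beta$ be bounded and measurable, and suppose that (NO) fails. There are $B,U,K,K_T$ satisfying (H1), with $0\in D_0$, such that the following holds. For every $C$ there is a schedule $u$ with
$$
\inf\{\|S^{u'}-S^u\|:\ u'\text{ admissible from }(0,0)\}>C\Delta(0,0,u).
$$
\end{prop}

\begin{proof}
Let $\phi(s):=\int_0^s(p\cdot\beta(r)-c)\dd r$ fail to be piecewise monotone. Then $p\ne0$, and we choose $e$ with $p\cdot e=1$. For large $M$ take $K=K_T=\{0\}$ and
\begin{gather*}
u=(u^+,u^-,v)\in U:=[0,M]^2\times\{v\in[-M,M]^n:p\cdot v=c\},\\
Bu:=-v-(u^+-u^-)e.
\end{gather*}
The schedule $u^\pm=(\phi')^\pm$, $v=\beta-\phi'e$ is admissible. Every admissible schedule has $u^+-u^-=\phi'$ a.e., hence $\int_0^Tu^-\ge\int_0^T(\phi')^-$.

There are arbitrarily many disjoint intervals on which $\phi$ is not monotone. A strict rise in one of them, followed by a strict fall in the next, gives an interval on which the maximum of $\phi$ exceeds both endpoint values. Take $N$ disjoint intervals $A$ of this last kind. For small $\delta>0$, let $\phi_\delta:=\min(\phi,\max_A\phi-\delta)$ on each $A$, and $\phi_\delta:=\phi$ elsewhere. The schedule $u^\pm=(\phi'_\delta)^\pm$, $v=\beta-\phi'e$ has trajectory $(\phi-\phi_\delta)e$, so its violation is $\delta|e|$. On the other hand $\int_0^Tu^-\le\int_0^T(\phi')^--N\delta$. It suffices to take $N>C|e|$.
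\end{proof}

\section{Regularity of the value function and water values}\label{sec:reg}

For a random variable or a continuous process $f$ we write $\|f\|_2:=(\E\|f\|^2)^{1/2}$. Closeness of the cumulative flows is enough to compare payoffs.

\begin{lem}\label{lem:payoff}
Assume (H1) and (H2). For all controls $u$ and $u'$,
$$
|J(t,x,y,u)-J(t,x,y,u')|\le C(1+|x|)\|S^u-S^{u'}\|_2.
$$
\end{lem}

\begin{proof}
Let $Y,Y'$ be the two trajectories and $A_s:=\int_t^s\eta(Y_r)(u_r-u'_r)\dd r$. The path $r\mapsto\eta(Y_r)$ is bounded and Lipschitz with deterministic constants. Integration by parts gives $\|A\|\le C\|S^u-S^{u'}\|$, and the same bound holds for $\|Y-Y'\|$. Since $A$ is bounded and adapted, It\^o's formula shows that the difference of the payoffs equals
$$
\E\Big[X_T\cdot A_T-\int_t^TA_s\cdot b(s,X_s)\dd s+\int_t^TX_s\cdot(\eta(Y_s)-\eta(Y'_s))u'_s\dd s\Big].
$$
We conclude by the Cauchy-Schwarz inequality and $\|X\|_2\le C(1+|x|)$.
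\end{proof}

Call a control \textit{simple} if, on each interval $[t_k,t_{k+1})$ of some grid, it is elementary with $\mathcal F_{t_k}$-measurable coefficients. Assume (NO) as well, and let $y\in D_t$. Applied path by path, Theorem \ref{teo:main} turns any control $u$ into a simple admissible control $\hat u$ with
\begin{equation}\label{eq:repair}
J(t,x,y,u)\le J(t,x,y,\hat u)+C(1+|x|)\big(\|\Delta(t,y,u)\|_2+h\big).
\end{equation}
Letting $h\to0$, we obtain the exact penalization inequality
\begin{equation}\label{eq:exact}
J(t,x,y,u)\le V(t,x,y)+C(1+|x|)\|\Delta(t,y,u)\|_2\qquad\text{for every control }u.
\end{equation}

\begin{theo}\label{teo:reg}
Assume (H1), (H2) and (NO). For all $(t,x,y)$ and $(t',x',y')$ in $\cD$,
$$
|V(t,x,y)-V(t',x',y')|\le C|x-x'|+C(1+|x|)\big(|y-y'|+|t-t'|^{1/2}\big).
$$
\end{theo}

\begin{proof}
Admissibility does not involve $x$, and $J$ is uniformly Lipschitz in $x$. We may therefore take $x'=x$. Let $u$ be admissible from $(t,y)$, extended by a constant before $t$. Then $\Delta(t',y',u)\le|y-y'|+C|t-t'|$. Standard estimates on $X$ give
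$$
|J(t,x,y,u)-J(t',x,y',u)|\le C(1+|x|)\big(|y-y'|+|t-t'|^{1/2}\big).
$$
Apply \eqref{eq:exact} at $(t',x,y')$, take the supremum over $u$, and exchange the two points.
\end{proof}

\begin{rem}
In Theorem \ref{teo:reg}, (NO) cannot be replaced by $\beta\in C^\infty$. In Remark \ref{rem:PV} take $T=1$, $X\equiv1$, $K=[0,1]^2$, $\bar u_2=0$, and $\bar u_1,\underline u_1$ large. Let the net inflows be $\beta_1=-\beta_2=\phi'$, where $\phi(s)=e^{-1/s}\sin^2(\pi/s)$. From $y=(0,0)$ the net flow must equal $\phi'$, and the value is $-(\gamma-1)\int_0^1(\phi')^-$. From $y=(0,\delta)$ the cumulative net flow $(\phi-\delta)^+$ is admissible. It saves at least $(\gamma-1)\delta$ on every arch of $\phi$ higher than $\delta$. The number of these arches tends to infinity as $\delta\to0$, so the marginal value of water at $(0,0)$ is infinite.
\end{rem}

Inequality \eqref{eq:exact} also provides multipliers, with no Slater condition. Let $\mathcal K$ be the set of continuous paths $f:[t,T]\to K$ with $f_T\in K_T$.

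\begin{theo}\label{teo:water}
Assume (H1), (H2) and (NO), and let $\eta$ be constant. For $(t,x,y)\in\cD$ with $t<T$, an optimal control exists. There is a random $\R^n$-valued measure $\mu$ on $[t,T]$, whose total variation has $L^2$ norm at most $C(1+|x|)$, with the following property. Define the water values by $\lambda_s:=-\E[\mu([s,T])\,|\,\mathcal F_s]$, taken as an optional projection. An admissible control $u$ is optimal if and only if
\begin{itemize}
\item[(a)] $u_s$ maximizes $v\mapsto(\eta^\top X_s+B^\top\lambda_s)\cdot v$ over $U$, $\mathrm ds\otimes\mathrm d\mathbb P$-a.e., and
\item[(b)] $Y^{t,y,u}$ maximizes $f\mapsto\int f\cdot\mathrm d\mu$ over $\mathcal K$, a.s.
\end{itemize}
\end{theo}

\begin{proof}
We omit $(t,x,y)$ from the notation. The admissible controls form a bounded closed convex subset of $L^2(\mathrm ds\otimes\mathrm d\mathbb P)$, on which $J$ is linear and continuous. So an optimal control exists.

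Let $\mathcal X:=L^2(\Omega;C([t,T];\R^n))$, and let $M:=C(1+|x|)$ be the constant in \eqref{eq:exact}. For any control $u$ and any $\mathcal K$-valued $f\in\mathcal X$ we have $\Delta(u)\le\|Y^u-f\|$. By \eqref{eq:exact}, the convex set of the pairs $(Y^u-f,J(u)-V)$ is disjoint from the open convex cone $\{(g,r)\in\mathcal X\times\R:r>M\|g\|_2\}$. Separation gives $\mu\in\mathcal X^*$ of norm at most $M$ such that
\begin{equation}\label{eq:dual}
J(u)-\langle\mu,Y^u\rangle+\langle\mu,f\rangle\le V
\end{equation}
for all such $u$ and $f$. Every element of $\mathcal X^*$ has the form $\langle\mu,g\rangle=\E\int g\cdot\mathrm d\mu$ for a random measure, and its norm is the $L^2$ norm of the total variation \cite[Chapter VII]{IT}.

If $u$ is admissible and $f=Y^u$, the left-hand side of \eqref{eq:dual} equals $J(u)$. Its maximum is therefore $V$. Hence an admissible $u$ is optimal exactly when $u$ maximizes $J(u)-\langle\mu,Y^u\rangle$ and $Y^u$ maximizes $\langle\mu,f\rangle$. By Fubini's theorem, the first quantity equals
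$$
\E\int_t^T(\eta^\top X_s+B^\top\lambda_s)\cdot u_s\dd s
$$
up to a constant. Since $U$ and $\mathcal K$ are separable, both maximizations can be done pointwise. This gives (a) and (b).
\end{proof}

When $K=K_T$ is a box, (b) says that $\mu_i^+$ is carried by the times at which reservoir $i$ is full, and $\mu_i^-$ by those at which it is empty.

\section{HJB characterization without controllability assumptions}\label{sec:HJB}

In this section $\beta$ is also piecewise continuous, with one-sided limits. We take it right-continuous and include its discontinuities among the $T_i$. Let
\begin{align*}
\mathcal L\varphi&:=\varphi_t+b\cdot D_x\varphi+\tfrac12\mathrm{tr}(\sigma\sigma^\top D^2_x\varphi),\\
\cA^v\varphi&:=\mathcal L\varphi+(\beta(t)+Bv)\cdot D_y\varphi+L(x,y,v).
\end{align*}
For $t<T$ and $y\in D_t$, the controls that respect the controllable region to first order form the set
$$
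U(t,y):=\big\{v\in U:\ d_{D_{t+s}}\big(y+s(\beta(t)+Bv)\big)=o(s)\text{ as }s\downarrow0\big\}.
$$
It equals $U$ at interior points of $\cD$. The HJB equation is
\begin{equation}\label{eq:HJB}
-\sup_{v\in U(t,y)}\cA^vw=0\quad\text{on }\cD\cap\{t<T\},\qquad w=0\quad\text{on }\cD\cap\{t=T\}.
\end{equation}
We interpret it in a way close to that of Ishii and Koike \cite{IK}. Test functions $\varphi$ are $C^1$ in $t$ and $C^2$ in $(x,y)$. Extrema are local, relative to $\cD$, and taken at times other than the $T_i$. A continuous function $w:\cD\to\R$ is
\begin{itemize}
\item a \textit{subsolution} if $w\le0$ at time $T$, and $\max_{v\in U}\cA^v\varphi\ge0$ at every maximum of $w-\varphi$;
\item a \textit{supersolution} if $w\ge0$ at time $T$, and $\cA^v\varphi\le0$ for all $v\in U(t,y)$ at every minimum of $w-\varphi$.
\end{itemize}
It is a \textit{viscosity solution} if it is both. The definition makes sense even if $\cD$ has empty interior.

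We use two facts about unconstrained problems with a compact control set. Suppose that the coefficients are continuous, and Lipschitz in space, and that the rewards are continuous with linear growth. Then the value function is a continuous viscosity solution of the HJB equation \cite{Krylov,FS}. Moreover, comparison holds on the whole space between semicontinuous subsolutions and supersolutions with linear growth \cite[Theorem 2.1]{DL}.

\begin{theo}\label{teo:HJB}
Assume (H1), (H2) and (NO), and let $\beta$ be piecewise continuous. Then $V$ is a viscosity solution of \eqref{eq:HJB}. Every subsolution with linear growth is at most $V$, and every supersolution with linear growth is at least $V$. In particular, $V$ is the unique continuous viscosity solution with linear growth.
\end{theo}

\begin{proof}
By Theorem \ref{teo:reg}, $V$ is continuous on $\cD$.

\textit{Step 1: $V$ is a subsolution.} Let $\chi_A:=\min(d_A,1)$ and
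$$
G:=\int_t^T\chi_K(Y_s)\dd s+\chi_{K_T}(Y_T),\qquad V^\Lambda(t,x,y):=\sup_u\big\{J(t,x,y,u)-\Lambda\E G\big\},
$$
where the supremum is over all controls. The function $V^\Lambda$ is continuous on the whole space. In each open period it is a viscosity solution of
\begin{equation}\label{eq:pen}
-\max_{v\in U}\cA^vV^\Lambda+\Lambda\chi_K(y)=0.
\end{equation}

We claim that $V^\Lambda\downarrow V$ everywhere as $\Lambda\to\infty$. Clearly $V^\Lambda\ge V$. The trajectories from $(t,y)$ form a compact set, on which $G$ and $\Delta$ are continuous and have the same zeros. If $y\notin D_t$, then $G$ has a positive lower bound and $V^\Lambda\to-\infty$. If $y\in D_t$, controls that are $1/\Lambda$-optimal satisfy $\E G\to0$. Hence $\|\Delta\|_2\to0$ along them, and \eqref{eq:exact} proves the claim.

Let $V-\varphi$ have a strict local maximum relative to $\cD$. It is also one in the whole space, since $V=-\infty$ outside $\cD$. By monotone convergence, the maximum points of $V^\Lambda-\varphi$ on a small closed ball converge to it. At these points $\max_{v\in U}\cA^v\varphi\ge0$ by \eqref{eq:pen}, and we pass to the limit.

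\textit{Step 2: $V$ is a supersolution.} Let $V-\varphi$ have a local minimum, equal to zero, at $(t,x,y)$, and let $v\in U(t,y)$. For small $s$, use the constant $v$ on $[t,t+s]$. Continue with a schedule that is admissible from a point of $D_{t+s}$ nearest to the level reached. The resulting violation is $o(s)$. Theorem \ref{teo:main} with $h\le s^2$ gives a deterministic admissible schedule $\hat u$ with $S^{\hat u}_{t+s}=sv+o(s)$. Writing $\hat Y$ for its trajectory, we have
\begin{equation}\label{eq:dpp}
V(t,x,y)\ge\E\Big[\int_t^{t+s}L(X_r,\hat Y_r,\hat u_r)\dd r+V(t+s,X_{t+s},\hat Y_{t+s})\Big].
\end{equation}
Indeed, partition the price space into countably many small cells. For one price in each cell, choose a nearly optimal control from $(t+s,\hat Y_{t+s})$. By freezing the Brownian path before $t+s$, we may take it independent of $\mathcal F_{t+s}$. Use this control when $X_{t+s}$ falls in the cell. The result is admissible because the constraints do not involve the price. Since $J$ and $V$ are uniformly Lipschitz in $x$, \eqref{eq:dpp} follows.

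We may assume that $\varphi$ has compact support. By linear growth there is $M$ such that $V(t',x',y')\ge\varphi(t',x',y')-M|x'-x|^4$ at all points of $\cD$ with $(t',y')$ near $(t,y)$. Also $\E|X_{t+s}-x|^4=O(s^2)$. So \eqref{eq:dpp}, It\^o's formula and the linearity of $L$ in the control give $0\ge s\cA^v\varphi(t,x,y)+o(s)$.

\textit{Step 3: a subsolution $w$ with linear growth is at most $V$.} We argue backwards over the periods, and assume that $w\le V$ at time $T_i$. Extend $w$ by $-\infty$ outside the closed set $\cD$. Since $\chi_K=0$ on $\cD$, the function $\max(w,V^\Lambda)$ is an upper semicontinuous subsolution of \eqref{eq:pen} on the whole space for $t\in(T_{i-1},T_i)$. It has linear growth and equals $V^\Lambda$ at time $T_i$. By comparison, $w\le V^\Lambda$ for $t\in(T_{i-1},T_i]$, and letting $\Lambda\to\infty$ gives $w\le V$ there. The inequality extends to $T_{i-1}$ by continuity along an admissible trajectory.

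\textit{Step 4: a supersolution $w$ with linear growth is at least $V$.} Let $u$ be an elementary schedule on an interval $[r,r']$ within a period, with a trajectory satisfying $Y_s\in D_s$. We claim that
\begin{equation}\label{eq:super}
w(r,x,Y_r)\ge\E\Big[\int_r^{r'}L(X^{r,x}_s,Y_s,u_s)\dd s+w(r',X^{r,x}_{r'},Y_{r'})\Big].
\end{equation}
In the notation of Proposition \ref{prop:region}(ii), consider the slacks $f_j(s)-p_j\cdot Y_s\ge0$. Their derivatives are affine functions of $\beta(s)$, so they are piecewise monotone by (NO). Inequality \eqref{eq:super} can be concatenated by the Markov property. We may thus assume that on $(r,r')$ each slack is either identically zero or strictly positive.

Fix $s_0\in(r,r')$, and let $(s,y)$ be close to $(s_0,Y_{s_0})$ with $y\in D_s$. Along the translated curve $s'\mapsto y+Y_{s'}-Y_s$, for $s'$ near $s$, the slacks of the first kind are constant and those of the second kind stay positive. So this curve lies in $D_{s'}$. Since $Y$ is $C^1$, it follows that
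\begin{equation}\label{eq:tangent}
u_s\in U(s,y).
\end{equation}

Let $w(s,x,Y_s)-\varphi(s,x)$ have a strict local minimum at $(s_0,x_0)$. As $\eps\to0$, the functions
$$
w(s,x,y)-\varphi(s,x)+\eps^{-1}(y-Y_s)\cdot(y-Y_s)
$$
have local minima on $\cD$ that converge to $(s_0,x_0,Y_{s_0})$. By \eqref{eq:tangent}, the supersolution inequality applies at these points with $v=u_s$. The quadratic term contributes nothing, because it is annihilated by $\partial_s+(\beta(s)+Bu_s)\cdot D_y$. In the limit,
$$
\mathcal L\varphi(s_0,x_0)+L(x_0,Y_{s_0},u_{s_0})\le0.
$$
So $(s,x)\mapsto w(s,x,Y_s)$ is a viscosity supersolution of a linear equation on $(r,r')\times\R^{n_0}$. Comparison with the Feynman-Kac solution of that equation gives \eqref{eq:super}.

Now let $u$ be a simple admissible control. Applying \eqref{eq:super} conditionally on $\mathcal F_{t_k}$ on each grid interval and summing, we get $w(t,x,y)\ge J(t,x,y,u)$. By \eqref{eq:repair}, the supremum over such controls is $V(t,x,y)$.
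\end{proof}

\section{Numerical approximation}\label{sec:num}

We conclude with the discretization in time. Price transitions are taken exactly, and we do not discretize in space. Given a grid, let $h_k:=t_{k+1}-t_k$ and $V^h_N:=0$ on $\R^{n_0}\times K_T$. For $y\in D_{t_k}$ define
\begin{equation}\label{eq:scheme}
V^h_k(x,y):=\max_v\Big\{h_kL(x,y,v)+\E\,V^h_{k+1}\big(X^{t_k,x}_{t_{k+1}},y'\big)\Big\},
\end{equation}
where the maximum is over $v\in U$ such that $y':=y+\int_{t_k}^{t_{k+1}}\beta+h_kBv\in D_{t_{k+1}}$.

By \eqref{eq:region}, this set of $v$ is nonempty. By Hoffman's bound, it depends continuously on $y\in D_{t_k}$. So $V^h_k$ is continuous with linear growth, and there is a Borel maximizer $v_k(x,y)$. We define a feedback control $u^h$ as follows. At time $t_k$ compute $v_k(X_{t_k},Y_{t_k})$. On $[t_k,t_{k+1})$ apply the elementary schedule with this mean given by Proposition \ref{prop:region}(i), with coefficients chosen semialgebraically.

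\begin{theo}\label{teo:num}
Assume (H1), (H2) and (NO). For every $(t,x,y)\in\cD$ with $t<T$ and every grid starting at $t$, the control $u^h$ is admissible, and
$$
|V^h_0(x,y)-V(t,x,y)|+|J(t,x,y,u^h)-V(t,x,y)|\le C(1+|x|)\,h.
$$
\end{theo}

\begin{proof}
The control $u^h$ is simple and admissible by construction. For any simple admissible control $u$ on the grid, let $\bar u_k$ be its mean over $[t_k,t_{k+1})$ and
$$
J^h(u):=\E\sum_kh_kL(X_{t_k},Y_{t_k},\bar u_k).
$$
Each $\bar u_k$ is $\mathcal F_{t_k}$-measurable and feasible in \eqref{eq:scheme}. Backward induction gives $J^h(u)\le V^h_0(x,y)$, with equality for $u=u^h$.

For $s\in[t_k,t_{k+1})$, both $u_s$ and $Y_s$ are $\mathcal F_{t_k}$-measurable, and
$$
|Y_s-Y_{t_k}|\le Ch,\qquad\big|\E[X_s-X_{t_k}\,|\,\mathcal F_{t_k}]\big|\le C(1+|X_{t_k}|)h.
$$
As $L$ is linear in the price and in the control, $|J(t,x,y,u)-J^h(u)|\le C(1+|x|)h$. Taking $u=u^h$ gives
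$$
V^h_0(x,y)-C(1+|x|)h\le J(t,x,y,u^h)\le V(t,x,y).
$$
Conversely, for any admissible control $u$, inequality \eqref{eq:repair} gives
$$
J(t,x,y,u)\le J^h(\hat u)+C(1+|x|)h\le V^h_0(x,y)+C(1+|x|)h.
$$
Taking the supremum over $u$ completes the proof.
\end{proof}

\end{document}
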